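# A Square-Root Law for N-POMDPs with a Binary Hidden Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy described by a few α-vectors can be explained to those who must apply it, and the N-POMDP problem asks for the best policy with N vectors. We determine, up to logarithmic factors, how much value this restriction can cost when the hidden variable is binary. The horizon T is finite, the total reward lies in [0,1], the belief is tracked exactly, and N vectors are allowed for each time step and visible state. Minimizing the Bellman error step by step, as α-min aims to do, guarantees a loss of O(T/N²). We prove that the worst-case loss is min(1, √(1+K)/N²), up to a factor polylogarithmic in TN. Here K ≤ T is the expected number of changes of the hidden variable under an optimal policy. The upper bound holds for arbitrary finite sets of actions, observations and visible states, and is an existence result. The lower bound needs only two actions and a visible counter.

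## Introduction

Many conservation decisions turn on one unobserved yes-or-no fact. A cryptic species is extant or extinct (Chadès et al. 2008), or one of two competing models of an ecosystem is correct, which is the simplest case of adaptive management (Chadès et al. 2012). The other quantities, such as the budget or the condition of the habitat, are observed. Even then, an optimal policy may switch actions at too many thresholds to be communicated.

Dujardin, Dietterich, and Chadès (2015; 2017) therefore limit the policy to N α-vectors, and Ferrer-Mestres et al. (2021) extend this approach to mixed observability. The guarantee of α-min-2-p is relative: it nearly matches the best N vectors that can be selected from a given set. It does not say how close N vectors can come to the optimum. Adding up one-step approximation errors shows that O(√(T/ε)) vectors per step give loss ε over T steps.

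We show that, for a binary hidden variable, these errors need not add up. If the hidden variable changes K times in expectation under an optimal policy, then

$$N=\tilde O\big((1+K)^{1/4}/\sqrt{\varepsilon}\big)$$

vectors per time step and visible state suffice, where the tilde hides powers of log(T/ε). Both exponents are optimal. With no assumption on the dynamics, the dependence on the horizon falls from $T^{1/2}$ to $T^{1/4}$. With irreversible extinction (K ≤ 1) or two fixed models (K = 0), a long problem costs no more than a single decision, up to logarithms.

We first define the problem and state the two theorems. We then introduce *soft covering*, which replaces the Bellman error, and use it to prove the upper bound. The last two sections give the lower bound and discuss what remains open.

## MOMDPs, N-policies and the α-min bound

### The model

We use mixed observability MDPs, or MOMDPs (Ong et al. 2010). All sets are finite.

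- Decisions are taken at times $t=0,\dots,T-1$.
- The state consists of a visible part $x$ and a hidden part $s\in\{0,1\}$. The time is included in $x$.
- Action $a$ in state $(x,s)$ produces observation $o$ and hidden state $s'$ with probability $M_{x,a,o}(s,s')$. The observation determines the next visible state $x(o)$, and may carry further information.
- The reward at time $t$ is $r_{x,a}(s)\in[0,R_t]$, where $\sum_tR_t\le1$. This covers averaged, terminal and truncated discounted rewards.

A belief is a row vector $b=(1-p,p)$, updated to a multiple of $bM_{x,a,o}$. The initial pair $(x_0,b_0)$ is fixed, and $V^*$ is the optimal value from it. An ordinary two-state POMDP is the case where $x$ is just the time.

### N-policies

**Definition 1.** *An N-policy gives, for each visible state, an ordered list of at most N vectors in $\mathbb R^2$, each labelled with an action. At belief $b$ it plays the action of the first vector maximizing $\alpha\cdot b$. Its loss is $V^*$ minus its expected total reward.*

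The vectors are used to choose actions and need not be value estimates. A list of N vectors divides $[0,1]$ into at most N intervals with one action on each. We call such a division an *N-rule*.

Conversely, an N-rule with nondegenerate intervals is realized by the pieces of a convex function with kinks at its breakpoints. Only finitely many beliefs are reachable, so moving the breakpoints slightly removes all ties without changing a decision. If one wants a single list per time step on the full state space, $N|A|$ vectors suffice, by grouping the vectors by action.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider any MOMDP as above, and let $K$ be the expected number of times $t$ with $s_{t+1}\ne s_t$ under some deterministic optimal policy. For every $N\ge1$, some N-policy has loss at most*

$$C\,\frac{\sqrt{1+K}\,\log^7(2TN)}{N^2}.$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $N\ge1$, $T\ge4$ and $0\le K\le T$, there is a two-action MOMDP as above whose hidden variable changes at most $K$ times and in which every N-policy has loss at least*

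$$c\,\min\big(1,\sqrt{1+K}/N^2\big).$$

### The α-min bound and related work

The α-min principle replaces each backed-up value function by the maximum of N of its vectors, chosen to minimize the largest gap. For a convex function on $[0,1]$ with slopes in $[-1,1]$, this gap is $O(1/N^2)$ (Rote 1992). Summing over time gives loss $O(T/N^2)$, the best earlier general bound that we know. Grid-based and point-based analyses also sum one-step errors (Lovejoy 1991; Pineau, Gordon, and Thrun 2006).

Limits on finite-memory control (Hellman and Cover 1970; Kutay, Eryilmaz, and Shroff 2026) concern a different restriction. A controller forgets whatever its node does not record, whereas an N-policy keeps the belief.

Our proof borrows two familiar ideas. Exponential potentials with dual weights come from the multiplicative weights method (Arora, Hazan, and Kale 2012). Bounding accumulated errors by a total variance comes from sample complexity analyses of MDPs (Lattimore and Hutter 2012; Azar, Munos, and Kappen 2013).

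## The soft covering principle

The Bellman error compares a target vector with the current value function at the worst belief. We compare them by an exponential average over beliefs. Passing to a rule with few intervals then costs almost nothing. The main costs arise when the hidden variable mixes and when the temperature of the average has to be lowered.

### Labels

Fix $0<\eta\le1/2$ and put

$$\Lambda=2T/\eta,\qquad L=9\log\Lambda,\qquad \tau=\eta^2/T,\qquad \zeta=1/(2T).$$

Logarithms are natural. Note that $\Lambda\ge4$, $\tau=4T/\Lambda^2$ and $\zeta\ge2/\Lambda$.

Functions of the belief are extended positively homogeneously to $\mathbb R_+^2$, and $F(p)$ means $F(1-p,p)$. A vector is identified with the linear function it defines. Let $\mathcal C$ be the set of maxima of finitely many vectors from $[0,1]^2$. As functions of $p$, its members are convex and 1-Lipschitz, with values in $[0,1]$.

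For a belief $z$ with both coordinates at least $\zeta$, define

$$I_z[F]=\mathbb E\,F(z_0\xi_0,z_1\xi_1),\qquad \xi\text{ uniform on }[0,2]^2 .$$

Thus $I_z[\theta]=\theta\cdot z$ for a vector $\theta$. Integrating along rays gives $I_z[F]=\int_0^1\kappa_zF\,dp$, where

$$\kappa_z(p)=\frac{2}{3z_0z_1}\min\Big(\frac{z_0}{1-p},\frac{z_1}{p}\Big)^3 .$$

Writing $m(p)=\min(p,1-p)$, we have

$$\Lambda^{-2}\le\kappa_z\le\Lambda,\qquad |\kappa_z'|/\kappa_z\le\min(2\Lambda,\,3/m). \tag{1}$$

**Definition 2.** *A label is a triple $(\beta,\theta,z)$ with a target $\beta\in[-T-1,1]^2$, a temperature $\theta\in[\tau,3\eta^2]^2$, and a belief $z$ with coordinates at least $\zeta$. A function $W\in\mathcal C$ covers the label if*

$$I_z\big[\theta\, e^{(\beta-W)/\theta}\big]\le\theta\cdot z .$$

**Proposition 1.** *If $W$ covers $(\beta,\theta,z)$, then $\beta-W\le L\theta$ at every belief.*

*Proof.* Let $u=(\beta-W)/\theta$. The numerator and its derivative are bounded in absolute value by $T+2$, so

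$$|u'|\le2(T+2)/\tau^2\le\Lambda^4/2. \tag{2}$$

Hence $u\ge\max u-1/2$ on an interval of length $\Lambda^{-4}$. By (1) and the covering inequality,

$$\Lambda^{-4}\Lambda^{-2}\,\tau\, e^{\max u-1/2}\le1 .$$

Since $\tau\ge4\Lambda^{-2}$, this gives $\max u\le8\log\Lambda$. □

**Proposition 2.** *Suppose that $W$ covers $(\beta,\bar\theta,z)$, and let $\theta$ be another temperature. Put $\Delta=(\bar\theta-\theta)_+$ coordinatewise, and $k=\min(L,\ \Delta\cdot z/\theta\cdot z)$. Then the covering inequality holds for $W$ and $(\beta-L\Delta-k\theta,\ \theta,\ z)$.*

*Proof.* Let $D=\beta-W$ and $\theta^+=\theta+\Delta\ge\bar\theta$. For fixed $D$, the expression $y(e^{D/y}-1)$ is nonincreasing in $y>0$. So $W$ covers $(\beta,\theta^+,z)$, and $u=D/\theta^+\le L$ by Proposition 1. It follows that $(D-L\Delta)/\theta\le u$. Therefore

$$I_z\big[\theta e^{(D-L\Delta)/\theta}\big]\le I_z[\theta e^u]\le\min(\theta^+\cdot z,\ e^L\theta\cdot z)\le e^k\,\theta\cdot z .$$

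Dividing by $e^k$ proves the claim. □

### Selecting few intervals

Fix a function $Q_a\in\mathcal C$ for each action. For a rule $\psi$, write $Q_\psi(p)=Q_{\psi(p)}(p)$. In general $Q_\psi$ is not convex, but optimal breakpoints make it so.

**Proposition 3.** *Let $\rho$ be positive and continuous on $[0,1]$. The maximum of $\int\rho Q_\psi$ over N-rules is attained by a rule with $Q_\psi\in\mathcal C$.*

*Proof.* A maximizer exists by compactness of the set of breakpoints. Delete its degenerate intervals. Let $q$ be a breakpoint, with action $a$ on its left and $a'$ on its right.

Stationarity in $q$ gives $Q_a(q)=Q_{a'}(q)$. Moving $q$ to the right cannot help, so the right slope of $Q_{a'}$ at $q$ is at least that of $Q_a$. The latter is at least the left slope of $Q_a$. Thus $Q_\psi$ is continuous and convex. It is the maximum of its linear pieces, each of which is a piece of some $Q_a$. □

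**Proposition 4.** *Let $\rho_i$ be finitely many nonnegative Lipschitz functions with positive sum $\rho$, and let $a_i$ be actions. Put $\lambda_i=\rho_i/\rho$ and $\ell=\sum_i\int_0^1|\lambda_i'|$. Some rule $\psi$ with at most $6\ell+3$ intervals satisfies*

$$\int\rho Q_\psi\ge\sum_i\int\rho_iQ_{a_i}.$$

*Proof.* Divide $[0,1]$ into at most $2\ell+1$ intervals $J$, each with $\sum_i\int_J|\lambda_i'|\le1/2$. We find a suitable rule with three pieces on each $J$.

Let $g_i=\rho Q_{a_i}$ and $n_i=\min_J\lambda_i$. Then $\sum_i n_i\ge1/2$, so we can define $\bar g=\sum_i n_ig_i/\sum_i n_i$. With $e_i=\lambda_i-n_i$,

$$\sum_i\lambda_ig_i=\bar g+\sum_ie_i(g_i-\bar g).$$

Let $G\ge0$ be the maximum of $\int_{J'}(g_i-\bar g)$ over indices $i$ and subintervals $J'\subseteq J$.

Fix a zero of $e_i$. For $y>0$, map each component of $\{e_i>y\}$ to its endpoint nearest that zero. This is an injection into $\{e_i=y\}$. Integrating over levels and using Banach's indicatrix formula gives

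$$\int_Je_i(g_i-\bar g)\le G\int_0^\infty\#\{e_i=y\}\,dy=G\int_J|\lambda_i'| .$$

If $(i^*,J')$ attains $G$, we obtain

$$\int_J\sum_i\lambda_ig_i\le\int_J\bar g+G=\int_{J'}g_{i^*}+\int_{J\setminus J'}\bar g .$$

The function $\bar g$ is an average of the $g_j$, so some $g_j$ has at least as large an integral over $J\setminus J'$. Play $a_{i^*}$ on $J'$ and $a_j$ on the rest of $J$. □

The next proposition is the central step. The number of intervals does not depend on the number of labels, and the price is only $\tau=\eta^2/T$.

**Proposition 5.** *There is an absolute constant $C_1\ge1$ such that the following holds for $N\ge C_1L^3/\eta$. Let $(\beta_i,\theta_i,z_i)$ be finitely many labels with $\beta_i\in[-T,1]^2$, and let $\sigma_i$ be the slope of $\beta_i$. Suppose that label $i$ is covered by $Q_{a_i}$ and that*

$$\theta_i(0)+\theta_i(1)\ge\tfrac12\eta^2\big(\min(1,|\sigma_i|)+1/T\big). \tag{3}$$

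*Then some convex combination $W$ of functions $Q_\psi\in\mathcal C$, with each $\psi$ an N-rule, covers all the labels $(\beta_i-\tau\mathbf 1,\theta_i,z_i)$.*

*Proof.* Let $\mathcal W$ be the convex hull of these functions $Q_\psi$. There are finitely many of them, since each is the maximum of a subset of a fixed finite set of vectors. Define

$$Z_i(W,c)=I_{z_i}\big[\theta_i\big(e^{(\beta_i-c\mathbf 1-W)/\theta_i}-1\big)\big],\qquad \Phi(c)=\min_{W\in\mathcal W}\max_iZ_i(W,c).$$

We must show that $\Phi(\tau)\le0$. Suppose not. The function $\Phi$ is continuous and $\Phi(1)\le0$, so $\Phi(c)=0$ for some $c\in(\tau,1]$. Let $W$ attain the minimum for this $c$, and put $u_i=(\beta_i-c\mathbf 1-W)/\theta_i$. Proposition 1 gives $u_i\le L$.

*Dual weights.* The first-order optimality condition provides a probability vector $\mu$, supported on the labels with $Z_i(W,c)=0$, such that the weights $\rho_i=\mu_i\kappa_{z_i}e^{u_i}$ and $\rho=\sum_i\rho_i$ satisfy

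$$\int\rho\,(G-W)\le0\qquad\text{for all }G\in\mathcal W. \tag{4}$$

For a label in the support of $\mu$, convexity of the exponential gives

$$0\ge Z_i(Q_{a_i},0)\ge\int\kappa_{z_i}e^{u_i}\,(c+W-Q_{a_i}).$$

For the same labels, $\int\kappa_{z_i}e^{u_i}\ge\int\kappa_{z_i}\theta_ie^{u_i}=\theta_i\cdot z_i\ge\tau$. Hence

$$\sum_i\int\rho_i\,(Q_{a_i}-W)\ge c\tau>\tau^2. \tag{5}$$

Add one constant weight $\rho_*=\tau^2$, with an arbitrary action. We claim that the enlarged family has $\ell=O(L^3/\eta)$ in Proposition 4.

*A grid.* Take the following points.

- The points $0$, $1/2$ and $1$.
- All $p$ with $m(p)=\Lambda^{-4}(1+\eta)^j$ for an integer $j\ge0$.
- A point where the monotone function $W'$ crosses each of the levels $0$ and $\pm(\eta/T)(1+\eta)^j$, $j\ge0$, that it does cross.

They define $O(L/\eta)$ cells. In a cell contained in $\{m\ge\Lambda^{-4}\}$, at every point $p$ where $W$ is differentiable, the length of the cell is at most $\eta m(p)$. Moreover, the oscillation $\omega$ of $W'$ on the cell is at most $\eta(|W'(p)|+1/T)$.

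*The slope of a significant weight.* Fix such a point $p$, at distance $d>0$ from the grid, and a label with $u_i(p)\ge-L$. Drop the index $i$, and define

$$E(q)=\big(u(q)-u(p)\big)\theta(q)=\beta(q)-c-u(p)\theta(q)-W(q).$$

Then $E(p)=0$ and $E'(p)=u'(p)\theta(p)$. Unless indicated, all quantities below are evaluated at $p$.

We have $\theta\ge m\,(\theta(0)+\theta(1))$, so $|\theta'|\le\theta/m$. It follows that $E(q)\le4L\theta$ on $[p-d,p+d]$. On this interval $E'$ oscillates by at most $\omega$. Moving a distance $d$ in the direction in which $E$ increases shows that

$$|E'|\le4L\theta/d+\omega .$$

Since $W'=\sigma-u\theta'-E'$ and $|W'|\le1$, we also have $|W'|\le\min(1,|\sigma|)+L\theta/m+|E'|$. By (3) and $d\le\eta m$,

$$\omega\le\frac{2\theta}{\eta m}+\frac{\eta L\theta}{m}+\eta|E'|\le\frac{(2+L)\theta}{d}+\frac{|E'|}{2}.$$

The two inequalities give $|u'|\le12L/d$. With (1) and (2), we conclude that

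$$|\rho_i'|\le\rho_i\min(\Lambda^4,\,13L/d).$$

*Summing.* The sum of the absolute derivatives of the normalized weights is at most $2\sum_i|\rho_i'|/(\rho+\tau^2)$. We integrate this in three parts.

- At each $p$, the labels with $u_i(p)<-L$ contribute at most $2\Lambda^5e^{-L}/\tau^2\le2$ together.
- The remaining labels contribute $O(1)$ on the two end cells, which have length $\Lambda^{-4}$.
- On every other cell they contribute at most $4\int_0^1\min(\Lambda^4,13L/y)\,dy=O(L^2)$.

So $\ell=O(L^3/\eta)$, as claimed.

For $C_1$ large enough, Propositions 4 and 3 now give $G\in\mathcal W$ with

$$\int(\rho+\tau^2)\,G\ge\sum_i\int\rho_iQ_{a_i}.$$

Since $G\le1$, inequality (5) implies $\int\rho(G-W)>0$. This contradicts (4). □

## The upper bound

### The construction

Assume $15L\eta^2\le1$ and $N\ge C_1L^3/\eta$. Fix the optimal policy of Theorem 1 and consider its tree of histories. A history $h$ has a visible state $x_h$, a belief $z_h$, an action $a_h$ and a reward vector $r_h$. It has a child $ho$ for every nonzero matrix $M_o=M_{x_h,a_h,o}$. If $z_hM_o=0$, we choose $z_{ho}$ arbitrarily.

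Call $h$ *extreme* if a coordinate of $z_h$ is less than $\zeta$. Put $\hat z_h=(1/2,1/2)$ in that case, and $\hat z_h=z_h$ otherwise.

Each edge has a *mixing coefficient* $\epsilon_{ho}\in[0,1]$. It equals 1 if $h$ or $ho$ is extreme. Otherwise

$$\epsilon_{ho}=1-|\det B|,\qquad B(s,s')=\frac{z_h(s)M_o(s,s')}{(z_hM_o)(s')}.$$

The columns of $B$ are the laws of the old hidden state given the new one.

The temperature of a target will be proportional to its spread. For a vector $\beta$, put $f=(\beta+\mathbf 1)_+$ and

$$\Theta_h(\beta)(s)=\tau+\eta^2\,|f(s)-f\cdot z_h| .$$

**Algorithm 1** (backward construction)

1. At time $T$, set $W_x=0$, $\beta_h=0$ and $\theta_h=\tau\mathbf 1$.
2. For $t=T-1,\dots,0$:

   (a) For each history $h$ of length $t$, set
   $$\bar\beta_h=r_h+\sum_oM_o\big(\beta_{ho}-2L\epsilon_{ho}\theta_{ho}\big),\qquad\bar\theta_h=\sum_oM_o\theta_{ho}.$$

   (b) Choose $\theta_h$ so that $\theta_h=\Theta_h(\beta_h)$, where
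   $$\Delta_h=(\bar\theta_h-\theta_h)_+,\qquad k_h=\min\Big(L,\frac{\Delta_h\cdot\hat z_h}{\theta_h\cdot\hat z_h}\Big),$$
   $$\beta_h=\bar\beta_h-L\Delta_h-k_h\theta_h-\tau\mathbf 1 .$$

   (c) For each visible state $x$ at time $t$, set
   $$Q_{x,a}(b)=r_{x,a}\cdot b+\sum_oW_{x(o)}(bM_{x,a,o}).$$
   Choose $W_x$ to be a convex combination of functions $Q_{x,\psi}\in\mathcal C$, with each $\psi$ an N-rule, that covers $(\beta_h,\theta_h,\hat z_h)$ whenever $x_h=x$.

**Proposition 6.** *All the choices in Algorithm 1 can be made. Some N-policy has value at least $\beta_\varnothing\cdot b_0-3L\eta^2$, where $\varnothing$ is the empty history.*

*Proof.* We use backward induction. Only nonnegative amounts are subtracted from the targets, so $\beta_h\le\sum_{t'\ge t}R_{t'}\le1$ coordinatewise. Hence the map $\theta_h\mapsto\Theta_h(\beta_h)$ in (b) sends $[\tau,\tau+2\eta^2]^2$ continuously into itself. Brouwer's theorem gives a fixed point.

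Each step subtracts at most $15L\eta^2\le1$ from a coordinate, so all targets lie in $[-T,1]^2$. The linear pieces of $Q_{x,a}$ and $W_x$ have coordinates in $[0,\sum_{t'\ge t}R_{t'}]$, so these functions belong to $\mathcal C$.

We next show that $Q=Q_{x_h,a_h}$ covers $(\bar\beta_h,\bar\theta_h,\hat z_h)$. Let

$$F_o=\theta_{ho}\exp\big((\beta_{ho}-W_{x(o)})/\theta_{ho}\big).$$

The function $(y,D)\mapsto ye^{D/y}$ is convex and homogeneous, hence subadditive. Therefore

$$\big(\bar\theta_he^{(\bar\beta_h-Q)/\bar\theta_h}\big)(b)\le\sum_oe^{-2L\epsilon_{ho}}F_o(bM_o).$$

It suffices to show that $I_{\hat z_h}$ of the term for $o$ is at most $\hat z_hM_o\theta_{ho}$.

If $\epsilon_{ho}\ge1/2$, this follows from $F_o\le e^L\theta_{ho}$, which holds by Proposition 1. Otherwise neither history is extreme. Let $P$ be the probability of $o$ under $z_h$, and let $\circ$ denote the coordinatewise product. Then

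$$(z_h\circ\xi)M_o=P\,z_{ho}\circ(\xi B).$$

The map $\xi\mapsto\xi B$ sends $[0,2]^2$ into itself, and $F_o\ge0$. Changing variables gives

$$I_{z_h}\big[F_o(\,\cdot\,M_o)\big]\le\frac{P\,I_{z_{ho}}[F_o]}{1-\epsilon_{ho}}\le e^{2\epsilon_{ho}}\,z_hM_o\theta_{ho},$$

as required. By Proposition 2, $Q$ now covers $(\beta_h+\tau\mathbf 1,\theta_h,\hat z_h)$.

If both coordinates of $\beta_h$ are below $-1/2$, every member of $\mathcal C$ covers its label. Otherwise, the coordinates of $(\beta_h+\mathbf 1)_+$ differ by at least $\min(|\sigma|,1/2)$, where $\sigma$ is the slope of $\beta_h$. So (3) holds, and Proposition 5 supplies $W_x$.

Finally, draw one rule for each $x$, independently, with the weights that define $W_x$. A visible state is visited at most once, because it includes the time. By induction, the expected value of this random policy from $(x,b)$ is $W_x(b)$. Some outcome of the draw therefore has value at least $W_{x_0}(b_0)$. Proposition 1 bounds this below by $\beta_\varnothing\cdot b_0-3L\eta^2$. □

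### The total charge

**Proposition 7.** $\;V^*-\beta_\varnothing\cdot b_0=O\big(L\eta^2\sqrt{1+K}\big)$.

*Proof.* Expectations are under the optimal policy, and $\mathbb E_t$ is conditional on $(h_t,s_t)$. A subscript $t$ on $z$, $\theta$, $\Delta$, $k$ or $\epsilon$ stands for $h_t$. Unrolling Algorithm 1 gives

$$V^*-\beta_\varnothing\cdot b_0=\sum_{t<T}\mathbb E\big[2L\epsilon_{t+1}\theta_{t+1}\cdot z_{t+1}+L\Delta_t\cdot z_t+k_t\theta_t\cdot z_t+\tau\big]. \tag{6}$$

Define

$$f_t=(\beta_{h_t}(s_t)+1)_+,\qquad v_t=\mathbb E[f_t\mid h_t],\qquad w_t=f_t-v_t .$$

Let $\gamma_t\le2$ be the distance between the two coordinates of $(\beta_{h_t}+\mathbf 1)_+$. Write $p_t=z_t(1)$ and $y_t=p_t(1-p_t)$. Then

$$\theta_t(s_t)=\tau+\eta^2|w_t|,\qquad \theta_t\cdot z_t=\tau+2\eta^2\gamma_ty_t .$$

If $h_t$ is extreme, $k_t\theta_t\cdot z_t\le3L\tau$. Otherwise $k_t\theta_t\cdot z_t\le\Delta_t\cdot z_t$. Since $T\tau=\eta^2$, it is enough by (6) to prove

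$$\sum_t\mathbb E[\epsilon_{t+1}\gamma_{t+1}y_{t+1}]=O(\sqrt{1+K}), \tag{7}$$

$$\sum_t\mathbb E[\Delta_t\cdot z_t]=O(\eta^2\sqrt{1+K}). \tag{8}$$

*A variance budget.* Let $r_t$ be the reward at time $t$. The charges are nonnegative and the positive part is convex, so $f_t\le r_t+\mathbb E_tf_{t+1}$. Also $0\le f_t\le2$ and $f_T=1$. Hence

$$\mathbb E(f_{t+1}-f_t)^2=\mathbb E\big[f_{t+1}^2-f_t^2+2f_t(f_t-f_{t+1})\big]\le\mathbb E\big[f_{t+1}^2-f_t^2+4r_t\big].$$

The same computation applies to $v_t$, conditionally on $h_t$. Summing over $t$ gives the first two bounds below:

$$\sum_t\mathbb E(f_{t+1}-f_t)^2\le5,\qquad\sum_t\mathbb E(v_{t+1}-v_t)^2\le5,\qquad\sum_t\mathbb E\big|\mathbb E_tf_{t+1}-f_t\big|\le3. \tag{9}$$

The third holds because each drift $\mathbb E_tf_{t+1}-f_t$ is at least $-r_t$, and their expected sum is at most 1.

*Proof of (7).* Suppose first that neither $h_t$ nor $h_{t+1}$ is extreme, and condition on $h_{t+1}$. Since $\det B=1-B(0,1)-B(1,0)$,

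$$\epsilon_{t+1}y_{t+1}\le\Pr(s_{t+1}\ne s_t\mid h_{t+1}).$$

Under this conditioning, $\operatorname{Cov}(s_t,s_{t+1})=y_{t+1}\det B$. The regression of $s_{t+1}$ on $s_t$ has slope at most 1 in absolute value. So $\mathbb E[s_{t+1}\mid s_t]$ has variance at most $y_{t+1}|\det B|$, and $\mathbb E\operatorname{Var}(s_{t+1}\mid s_t)\ge\epsilon_{t+1}y_{t+1}$. As $f_t$ is a function of $s_t$,

$$\epsilon_{t+1}\gamma_{t+1}^2y_{t+1}\le\mathbb E\big[(f_{t+1}-f_t)^2\mid h_{t+1}\big].$$

If $h_{t+1}$ is extreme, we use $y_{t+1}\le\zeta$ instead.

If $h_t$ is extreme, then given $h_t$, the variables $s_t$ and $f_t$ are constant outside an event of probability less than $\zeta$. Using $\gamma_{t+1}^2y_{t+1}=\operatorname{Var}(f_{t+1}\mid h_{t+1})$, we get

$$\mathbb E[y_{t+1}\mid h_t]\le\zeta+\Pr(s_{t+1}\ne s_t\mid h_t),$$

$$\mathbb E[\gamma_{t+1}^2y_{t+1}\mid h_t]\le4\zeta+\mathbb E[(f_{t+1}-f_t)^2\mid h_t].$$

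Summing all cases, with (9) and $T\zeta=1/2$, gives

$$\sum_t\mathbb E[\epsilon_{t+1}y_{t+1}]\le K+\tfrac12,\qquad\sum_t\mathbb E[\epsilon_{t+1}\gamma_{t+1}^2y_{t+1}]\le7 .$$

The Cauchy–Schwarz inequality now proves (7).

*Proof of (8).* We have $\Delta_t(s_t)=\eta^2(X_t)_+$, where $X_t=\mathbb E_t|w_{t+1}|-|w_t|$. Put $D_t=\mathbb E_tw_{t+1}-w_t$. Then $X_t\ge-|D_t|$, so $(X_t)_+\le X_t+|D_t|$. Since $w_T=0$, we have $\sum_t\mathbb EX_t\le0$. It remains to bound $\sum_t\mathbb E|D_t|$. Write

$$D_t=(\mathbb E_tf_{t+1}-f_t)-\big(\mathbb E[v_{t+1}\mid h_t]-v_t\big)-\big(\mathbb E_tv_{t+1}-\mathbb E[v_{t+1}\mid h_t]\big).$$

The first bracket contributes at most 3 by (9). So does the second, which is the conditional expectation of the first given $h_t$.

For the third, let $\tilde p_t=\Pr(s_t=1\mid h_{t+1})$. Given $h_t$, its expected absolute value is

$$2\,|\operatorname{Cov}(v_{t+1},s_t\mid h_t)|=2\,|\operatorname{Cov}(v_{t+1},\tilde p_t\mid h_t)| .$$

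Now $\operatorname{Var}(\tilde p_t\mid h_t)=y_t-\mathbb E[\tilde p_t(1-\tilde p_t)\mid h_t]$, and $|p_{t+1}-\tilde p_t|\le\Pr(s_{t+1}\ne s_t\mid h_{t+1})$. Telescoping gives

$$\sum_t\mathbb E\operatorname{Var}(\tilde p_t\mid h_t)\le K+\tfrac14 .$$

By Cauchy–Schwarz and (9), the third bracket contributes at most $2\sqrt{5(K+1/4)}$. This proves (8). □

*Proof of Theorem 1.* Put $L_0=9\log(2TN)$ and $\eta=C_1L_0^3/N$. If $\eta>1/2$ or $15L_0\eta^2>1$, the claimed bound exceeds 1 for $C$ large enough, and every policy meets it.

Otherwise, $\eta\ge1/N$ gives $L\le L_0$. Both assumptions of the construction then hold. By Propositions 6 and 7, some N-policy has loss

$$O\big(L_0\eta^2\sqrt{1+K}\big)=O\big(L_0^7\sqrt{1+K}/N^2\big).\qquad\square$$

## A matching lower bound

We repeat a decision whose best action alternates many times along the belief interval. The final reward magnifies a small bias in the number of successes.

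*Proof of Theorem 2.* Let $n=4N$ and $R=\min(\lfloor K\rfloor+1,\lfloor(T-1)/3\rfloor)$, so that $R\ge(1+K)/8$. There are $R$ rounds. The hidden state is uniform initially and is redrawn uniformly at the start of each later round. It therefore changes at most $R-1\le K$ times. The visible state includes the number of rounds won. A round has three steps.

1. Whatever the action, a signal $i\in\{0,\dots,n\}$ is emitted. Its probability is $2(i/n)/(n+1)$ if $s=1$, and $2(1-i/n)/(n+1)$ if $s=0$. Thus $i$ is uniform and the belief becomes $p=i/n$. The signal is not stored in the visible state.
2. The agent chooses $a\in\{0,1\}$, and an integer $j$ is stored in the visible state for the next step. If $a=1$, then $j$ is uniform on the odd integers in $[1,n-1]$. If $a=0$, it is such an integer plus an independent uniform sign.
3. The agent chooses a sign $\chi$ and wins the round with probability
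$$\frac12+\frac14\Big(\chi\,(s-j/n)+\frac{\mathbf 1\{j\text{ odd}\}}{n^2}\Big).$$

With the best sign, the probability of winning after signal $i$ and action $a$ is

$$\frac12+\frac14\Big(\frac{\mathbb E|i-j|}{n}+\frac a{n^2}\Big).$$

Adding the random sign to $j$ increases $\mathbb E|i-j|/n$ by $2/n^2$ if $i$ is odd, and leaves it unchanged if $i$ is even. So the best action at step 2 alternates with $i$, and the other action is worse by $1/(4n^2)$. Let $w^*$ be the probability of winning a round with the best choices.

An N-rule separates at most $N-1$ of the $2N$ pairs $(0,1),(2,3),\dots,(n-2,n-1)$. It therefore errs on at least $N+1$ of the $4N+1$ signals. Whatever happened in earlier rounds, an N-policy wins the current one with probability at most $w^*-\delta$, where $\delta=1/(256N^2)$. Its number of wins is stochastically dominated by $\mathrm{Bin}(R,w^*-\delta)$.

Any spare time steps are idle. The only reward is paid at time $T-1$. After $k$ wins it is $\varphi(k)$, the projection onto $[0,1]$ of

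$$\frac12+\frac{k-Rw^*}{8\sqrt R}.$$

Put $\Psi(w)=\mathbb E\,\varphi(\mathrm{Bin}(R,w))$. Then

$$\Psi'(w)=R\,\mathbb E[\varphi(Y+1)-\varphi(Y)],\qquad Y\sim\mathrm{Bin}(R-1,w).$$

If $0\le w^*-w\le1/\sqrt R$, Chebyshev's inequality gives $|Y-Rw^*|\le3\sqrt R$ with probability at least $3/4$. In this range, $\Psi'(w)\ge3\sqrt R/32$. Since $\varphi$ is nondecreasing, every N-policy has loss at least

$$\Psi(w^*)-\Psi(w^*-\delta)\ge\frac3{32}\min\Big(1,\frac{\sqrt R}{256N^2}\Big).\qquad\square$$

## Discussion

For a binary hidden variable, Theorems 1 and 2 settle the worst-case cost of using N α-vectors, up to logarithmic factors. The cost is governed by how often the hidden fact changes. The number of decisions otherwise enters only through a logarithm. The numbers of actions, observations and visible states do not enter at all.

The saving comes from what is passed backward in time. α-min passes back a function with N linear pieces, so it approximates the whole value function again at every step. Algorithm 1 keeps the rule simple but lets its value function have many pieces.

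The results have three limits.

- Algorithm 1 uses the history tree of an optimal policy. It proves existence, and we claim no efficient solver.
- The vectors depend on the time and the visible state. Discounted problems are covered by truncation, but we do not obtain one stationary list.
- The lower bound uses a visible counter, so ordinary two-state POMDPs may need fewer vectors than Theorem 1 provides.

For a hidden variable with $d$ values, the natural conjecture is a loss of $\sqrt{1+K}\,N^{-2/(d-1)}$, up to logarithms and factors depending on $d$. We have not proved this. Two new ingredients would be needed. Optimal polyhedral boundaries no longer preserve convexity as they do in Proposition 3. In addition, different directions of the belief may mix at different rates, and would then need different temperatures.
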